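# Classification using Few Gold-Standard Tests under Weighted Misclassification Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that threshold a weighted average of $K$ risk scores are used in place of expensive diagnostic tests, such as HIV viral load. Fitting such a rule requires the very test it is meant to replace. Without assumptions on the distribution, coming within $\varepsilon$ of the best weighted misclassification risk takes of order $K/\varepsilon^2$ tests, even when the patients to be tested are chosen adaptively.

We show that this price is necessary only at exceptional values of the weight $\lambda$ placed on false negatives. For any class of VC dimension $d$ and any distribution, our procedure has excess risk at most $\varepsilon$ at every $\lambda$. On average over $\lambda$, it uses $O\{(d/\varepsilon)\log^2(1/\varepsilon)\}$ tests. No noise condition, correct specification or bounded disagreement coefficient is needed. For thresholded ensembles with $K$ above an absolute constant, we prove a matching lower bound, including both logarithms. We also show that any method that returns ensemble weights and a threshold needs order $K/\varepsilon^2$ tests, even on average over $\lambda$.

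## 1 Introduction

Suppose each patient has inexpensive covariates $X$ and a binary status $Y$ that only a gold-standard test reveals. We want a rule that predicts $Y$ from $X$, when a false negative costs $\lambda$ and a false positive costs $1-\lambda$. Xu et al. (2018) studied this problem for HIV monitoring in settings where viral load tests are scarce. They combined $K$ scores by Super Learner (van der Laan et al., 2007) and estimated the ensemble weights and the threshold jointly. They proved an oracle inequality with remainder $O(\log n/\sqrt n)$ and compared methods across the whole range of $\lambda$. This paper asks how many gold-standard tests are needed to match their oracle across that range.

At a single weight the answer is known. For $\lambda=1/2$ and a class of VC dimension $d$ with best error $\nu$, order $d\nu^2/\varepsilon^2$ labels are needed, even when they are requested adaptively (Kääriäinen, 2006; Beygelzimer et al., 2009). Hanneke (2025) showed that this leading term is attainable for every class. Order $d/\varepsilon^2$ labels, up to logarithms, also suffice for all weights at once (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025).

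Better exponents have been obtained in three ways. The first is to restrict the distribution. Hanneke and Yang (2015) obtain $d/\varepsilon$, up to logarithms, if the class contains the Bayes rule and $P(Y=1\mid X)$ has a bounded density near the decision threshold. The second is to let the rule abstain at a discount (Bousquet and Zhivotovskiy, 2021). Puchkin and Zhivotovskiy (2021) show that this gives exponential savings when the disagreement coefficient is bounded. The third is to use a curved loss. For Lipschitz or mixable proper losses, which are mixtures of weighted misclassification losses, Okoroafor (2026) and Liu et al. (2026) obtain rates $n^{-2/3}$, up to logarithms, from fully labelled data.

Here the distribution is arbitrary, the rule must classify every patient, and accuracy is required at each $\lambda$ separately. Only the number of tests is averaged over $\lambda$. For thresholded ensembles we obtain the following minimax orders.

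| Output | Tests counted | Number of tests |
|---|---|---|
| Any rule | at the worst $\lambda$ | $K/\varepsilon^2$ (known) |
| Weights and a threshold | on average over $\lambda$ | $K/\varepsilon^2$ (Theorem 1) |
| Any rule | on average over $\lambda$ | $(K/\varepsilon)\log^2(1/\varepsilon)$ (Theorems 2 and 3) |

The upper bound in the last row holds for every VC class. Thus, at most weights, arbitrary noise and misspecification can be handled with about as many labels as passive learning needs when some rule in the class makes no errors.

Section 2 defines the problem and gives two examples. Section 3 treats joint thresholding. Section 4 describes our procedure and states its optimality. Section 5 discusses the scope of the results. All proofs are in the appendix.

## 2 Weighted Misclassification Loss and the Cost of Testing – Motivating Examples

A rule is a measurable map $Q:\mathscr X\to[0,1]$, where $Q(x)$ is the probability of classifying $x$ as positive. Throughout, write $t=1-\lambda$. The weighted misclassification risk is

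$$
R_\lambda(Q)=\lambda E[Y\{1-Q(X)\}]+(1-\lambda)E\{(1-Y)Q(X)\}=\lambda EY-G_t(Q),
$$

where $G_t(Q)=E\{(Y-t)Q(X)\}$ is the gain of $Q$.

The benchmark is a class $\mathcal Q$ of $\{0,1\}$-valued rules with VC dimension $d\ge1$, subject to the usual measurability conditions. For library scores $\Psi_1,\dots,\Psi_K$, the class of Xu et al. is

$$
\mathcal Q_K=\Big\{x\mapsto \mathbf 1\Big\{\sum_{k=1}^K\alpha_k\Psi_k(x)\ge c\Big\}:\ \alpha_k\ge0,\ \sum_k\alpha_k=1,\ c\in\mathbb R\Big\},
$$

for which $d\le K+1$. We condition on the data used to train the library. In the lower bounds, $X\in[0,1]^K$ is the score vector itself.

A *procedure* is given $\lambda$ and sees the covariates of independent patients drawn from $P$. It may request the status of any of them, in light of earlier results. It stops almost surely, after $N(\lambda)$ requests, and returns a rule $\widehat Q_\lambda$. We assume measurability in $\lambda$. The expected excess risk and the average number of tests are

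$$
\Delta_P(\lambda)=E\,R_\lambda(\widehat Q_\lambda)-\inf_{Q\in\mathcal Q}R_\lambda(Q),
\qquad
\overline N=\sup_P\int_0^1E\,N(\lambda)\,d\lambda .
$$

The first example shows why averaging might help. Suppose all patients have the same covariates and the prevalence is $\eta$. The only question is whether $\eta$ exceeds $t$. Deciding this to accuracy $\varepsilon$ takes roughly $\min\{(\eta-t)^{-2},\varepsilon^{-2}\}$ tests. The maximum over $t$ is $\varepsilon^{-2}$, but the integral is of order $\varepsilon^{-1}$.

The second example shows the difficulty caused by misspecification. Suppose two rules flag disjoint groups of equal size, whose prevalences are close to $0.95$ and differ by order $\varepsilon$. The difference between their risks does not depend on $\lambda$, so choosing between them is hard at every weight. However, their union beats both when $t$ is clearly below $0.95$, and their intersection beats both when $t$ is clearly above it. A procedure that may leave the class can therefore avoid the comparison. Our task is to do this for all comparisons in a VC class at once.

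## 3 Super Learner with Joint Thresholding for Classification

Joint thresholding minimizes the empirical weighted risk over $\mathcal Q_K$. By the classical VC bound, it achieves $\Delta_P(\lambda)\le\varepsilon$ with $O(K/\varepsilon^2)$ tests. Conditional thresholding, two-step minimization and controlled random search also return members of $\mathcal Q_K$. No method of this form can improve on that order, however it chooses the patients to test.

**Theorem 1.** *Let $K\ge2$ and $\varepsilon\le1/8000$. Suppose a procedure always returns a member of $\mathcal Q_K$, or a mixture of members, and that $\int_0^1\Delta_P(\lambda)\,d\lambda\le\varepsilon$ for every $P$. Then $\overline N\ge c_0K/\varepsilon^2$ for a universal constant $c_0>0$.*

The proof, in Appendix A1, places about $K/2$ copies of the second example inside $\mathcal Q_K$.

## 4 Sequential Triage for Classification

Our proposal, *sequential triage*, passes each patient through a nested sequence of subintervals of $[0,1)$, which we call strata. As soon as the stratum no longer contains $t$, the patient is classified. The classification is positive if the stratum lies above $t$ and negative if it lies below. A patient's true risk need not lie in the assigned stratum.

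At level $k=0,\dots,D$, put $\ell_k=2^{-k}/4$. The strata at this level are the overlapping intervals

$$
[\,2j\ell_k,\ (2j+4)\ell_k),\qquad j=0,\dots,2^{k+1}-2 .
$$

For $k<D$, a stratum $I=[a,a+4\ell)$ with $\ell=\ell_k$ has three children at the next level:

$$
I^-=[a,a+2\ell),\qquad I^0=[a+\ell,a+3\ell),\qquad I^+=[a+2\ell,a+4\ell).
$$

Every stratum other than $[0,1)$ has one or two parents. The action $e\in\{-,0,+\}$ at $I$ sends the patient to $I^e$. At level $D$ the action $e\in\{0,1\}$ is the classification itself.

For a benchmark rule $Q$, define the following comparisons at a stratum of level $k<D$.

| $j$ | $g_j(Q,x,e)$ | $\tau_j$ |
|---|---|---|
| 0 | $0$ | $a$ |
| 1 | $\{Q(x)-1\}\mathbf 1\{e\ne-\}$ | $a+3\ell/2$ |
| 2 | $\{Q(x)-1\}\mathbf 1\{e=+\}$ | $a+5\ell/2$ |
| 3 | $Q(x)\mathbf 1\{e=-\}$ | $a+3\ell/2$ |
| 4 | $Q(x)\mathbf 1\{e\ne+\}$ | $a+5\ell/2$ |

Suppose $t$ lies in the $j$th quarter of $I$. Then $g_j$ equals $Q(x)$ minus our classification if action $e$ classifies the patient, and is zero otherwise. At level $D$, keep row $0$ and set $g_j=Q(x)-e$ and $\tau_j=a+2\ell$ for $j=1,\dots,4$. For a distribution $p$ on actions, let $g_j(Q,x,p)$ be the average of $g_j$ under $p$.

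Fix $\varepsilon,\delta\in(0,1/2)$ and put $L=d\log(1/\varepsilon)+\log(1/\delta)$. The letter $C$ denotes universal constants. We first describe a *full run*, which trains every stratum and does not involve $\lambda$.

1. Draw $\lceil CL/\varepsilon\rceil$ patients without testing them. Form $\mathcal Q'\subseteq\mathcal Q$ by keeping one rule for each pattern of classifications on these patients. Set
$$
D=\lceil\log_2(6/\varepsilon)\rceil,\qquad
M=\Big\lceil\frac4\varepsilon\log\frac{3\cdot10^{D+1}|\mathcal Q'|}{\delta}\Big\rceil,\qquad
n_k=\frac{4M}{\ell_k}.
$$
Carry out Steps 2–5 for $k=0,\dots,D$ in turn.

2. Give each stratum $I$ of level $k$ the weights $\omega(Q,j)=\pi_I(Q)/5$, for $Q\in\mathcal Q'$ and $j=0,\dots,4$. At level $0$, $\pi_I$ is uniform on $\mathcal Q'$. Otherwise it is the average of the outgoing weights of the parents of $I$.

3. Draw $n_k$ new patients. Send each through the trained levels to a stratum of level $k$, with independent randomization.

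4. Process these patients in order. Just before patient $i$, each stratum $I$ uses its current weights to define distributions $p_{I,i}(x)$ on its actions such that, for every $x$,
$$
\sum_{Q,j}\omega(Q,j)\,(y-\tau_j)\,g_j\{Q,x,p_{I,i}(x)\}\le0\qquad\text{for } y=0,1. \tag{1}
$$
If patient $i$ has reached $I$, request $Y_i$ and multiply each weight $\omega(Q,j)$ of $I$ by
$$
1+\frac{\ell_k}{4}(Y_i-\tau_j)\,g_j\{Q,X_i,p_{I,i}(X_i)\}. \tag{2}
$$

5. The trained stratum acts according to $p_I(x)=n_k^{-1}\sum_{i=1}^{n_k}p_{I,i}(x)$. Its outgoing weight for $Q$ is $\sum_j\omega(Q,j)$.

Condition (1) is a linear feasibility problem in at most three variables. Lemma 1 shows that it has a solution, and we take the lexicographically smallest.

*The procedure at weight $\lambda$ trains only the strata that contain $t$.* There are at most two per level. All their ancestors also contain $t$, so they are trained exactly as in the full run. A training patient who leaves these strata is dropped without being tested. The rule $\widehat Q_\lambda$ sends a new patient through the trained strata until the patient leaves them or is classified at level $D$.

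**Theorem 2.** *For every class $\mathcal Q$ of VC dimension $d\ge1$ and every distribution $P$, sequential triage has the following properties.*

*(i) For every $\lambda\in(0,1)$, with probability at least $1-\delta$,*
$$
R_\lambda(\widehat Q_\lambda)\le\inf_{Q\in\mathcal Q}R_\lambda(Q)+\varepsilon .
$$

*(ii) The number of tests satisfies*
$$
\int_0^1E\,N(\lambda)\,d\lambda\le C\,\frac{d\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\,\log\frac1\varepsilon .
$$

*(iii) For every $\lambda$, at most $CL/\varepsilon^2$ patients are drawn, whether tested or not.*

Running the procedure with accuracy and failure probability both equal to $\varepsilon/2$ gives

$$
\sup_{P,\lambda}\Delta_P(\lambda)\le\varepsilon,\qquad \overline N\le C\,\frac d\varepsilon\log^2\frac1\varepsilon. \tag{3}
$$

By Markov's inequality, for each $P$ we have $EN(\lambda)\le Cd\log^2(1/\varepsilon)/(q\varepsilon)$ outside a set of weights of measure $q$. Now take $\varepsilon=2^{-i}$ and $q=i^{-2}$, and apply the Borel–Cantelli lemma. For every $P$ and almost every $\lambda$, the expected number of tests is $O\{\varepsilon^{-1}\log^4(1/\varepsilon)\}$ along this sequence.

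The order in (3) cannot be improved, even if accuracy is required only on average.

**Theorem 3.** *There are universal constants $c_1,\varepsilon_1>0$ such that the following holds for $\mathcal Q_K$ with $K\ge1360$ and $\varepsilon\le\varepsilon_1$. If a procedure satisfies $\int_0^1\Delta_P(\lambda)\,d\lambda\le\varepsilon$ for every $P$, then*
$$
\overline N\ge c_1\frac K\varepsilon\log^2\frac1\varepsilon .
$$

The proofs are in Appendices A2 and A3.

The work done within one stratum uses known ideas. Condition (1) is Blackwell's (1956) condition. Update (2) is the second-order update of Cesa-Bianchi et al. (2007), applied to sleeping experts in the manner of Blum and Mansour (2007). Okoroafor (2026) and Liu et al. (2026) also cancel a variance term against the distance to a threshold.

The savings in tests come from the arrangement of the strata, which resembles signed-digit arithmetic (Avizienis, 1961). Because the children overlap, every classification before level $D$ is made with a margin of $\ell_k/2$. Because each patient occupies only one stratum per level, that patient is tested for only a fraction $2^{-k}$ of the weights. Because the strata inherit their parents' weights, the complexity of $\mathcal Q$ enters the risk bound twice in total, instead of once per level.

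## 5 Summary and Discussion

On average over the misclassification weight, matching the joint thresholding oracle takes order $(K/\varepsilon)\log^2(1/\varepsilon)$ tests. Returning nearly optimal weights and a threshold takes order $K/\varepsilon^2$. Near-ties between rules can persist at almost all weights, but at most weights they need not be resolved.

The results do not improve the worst case at a single prespecified $\lambda$, where the classical lower bound stands. They can be read as a smoothed analysis in the sense of Spielman and Teng (2004), with only the weight perturbed. Suppose any weight in an interval of length $h$ is clinically acceptable, and one is drawn uniformly from it. The expected number of tests is then at most the bound in (3) divided by $h$.

The rule in Theorem 2(i) is randomized. Drawing its random numbers once and sharing them among all future patients gives a $\{0,1\}$-valued rule with the same expected risk. Hence (3) also holds for such rules, although we do not claim the high-probability bound for them.

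Tests used to train the library are not counted. If $\mathcal Q$ is a class of rules on the raw covariates, there is no library and all tests are counted. The procedure stores weights for every member of $\mathcal Q'$, a number polynomial in $1/\varepsilon$ but exponential in $d$. We have not optimized constants or studied empirical performance. The exact logarithmic factor for small libraries remains open.

## Appendix

We use the inequality $\mathrm{kl}(p,q)\le(p-q)^2/\{q(1-q)\}$ for the Kullback–Leibler divergence between Bernoulli distributions. Notation introduced in one appendix is local to it.

### A1. Proof of Theorem 1

Let $h=\lfloor K/2\rfloor$ and $\gamma=200\varepsilon\le1/40$. For $g=1,\dots,h$, the $g$th group consists of the unit vectors $e_{2g-1}$ and $e_{2g}$ and their midpoint. These points have probabilities $1/(40h)$, $1/(40h)$ and $38/(40h)$. For $\sigma\in\{-1,1\}^h$, let $P_\sigma(Y=1\mid X)$ at the three points be

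$$
0.95+\sigma_g\gamma,\qquad 0.95-\sigma_g\gamma,\qquad 0 .
$$

Call a rule *correct on group $g$* if it flags the unit vector with the higher prevalence and nothing else in that group. Some member of $\mathcal Q_K$ is correct on all groups: put weight $1/h$ on each preferred coordinate and take $c=1/h$.

Fix $t\in[0.1,0.9]$. Relative to that rule, a member of $\mathcal Q_K$ loses at least $\gamma/(20h)$ in gain on each group where it is incorrect:

- Flagging only the other unit vector loses $2\gamma/(40h)$.
- Flagging nothing loses at least $(0.05+\gamma)/(40h)$.
- Flagging the midpoint loses at least $(3.8-1)/(40h)$.

These cases are exhaustive, because a halfspace containing both unit vectors contains their midpoint.

If the procedure returns a mixture, draw a member from it. Let $N_g$ be the number of tests in group $g$, and let $\sigma'$ differ from $\sigma$ only in coordinate $g$. By the chain rule, the divergence between the laws of the run under $\sigma$ and $\sigma'$ is at most $165\gamma^2E_\sigma N_g$. No rule is correct on group $g$ under both. By Pinsker's inequality, the two probabilities of being incorrect sum to at least

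$$
1-(83\gamma^2E_\sigma N_g)^{1/2}\ge\tfrac12-42\gamma^2E_\sigma N_g .
$$

Average over $\sigma$, sum over $g$, and integrate over $t\in[0.1,0.9]$. Since $\Delta_P\ge0$ at the remaining weights,

$$
\varepsilon\ge\frac\gamma{20}\Big(\frac15-\frac{21\gamma^2\overline N}{h}\Big).
$$

With $\gamma=200\varepsilon$, this gives $\overline N\ge h/(210\gamma^2)$. ∎

### A2. Theoretical Justification of Sequential Triage

We use the $\varepsilon$-net theorem (Blumer et al., 1989), applied to symmetric differences of members of $\mathcal Q$. It states that, for a suitable constant in Step 1 and with probability at least $1-\delta/3$, any two rules that agree on the patients of Step 1 disagree with probability at most $\varepsilon/4$. On this event,

$$
\max_{Q\in\mathcal Q'}G_t(Q)\ge\sup_{Q\in\mathcal Q}G_t(Q)-\varepsilon/4. \tag{4}
$$

Sauer's lemma bounds the number of patterns on $n\ge d$ points by $(en/d)^d$. Hence $\log|\mathcal Q'|\le CL$ and $M\le CL/\varepsilon$ always hold.

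**Lemma 1.** *Condition (1) has a solution. In every stratum, the weights stay positive and their sum is at most one.*

*Proof.* Fix $x$ and $y\in[0,1]$. At a level $k<D$, choose

- $e=-$ if $y\le a+3\ell/2$;
- $e=+$ if $y\ge a+5\ell/2$;
- $e=0$ otherwise.

At level $D$, choose $e=\mathbf 1\{y\ge a+2\ell\}$. In each case, $(y-\tau_j)g_j(Q,x,e)\le0$ for all $Q$ and $j$. The left side of (1) is affine in $y$ and in the distribution on actions. The minimax theorem therefore gives one distribution that works for all $y\in[0,1]$.

The factors (2) are positive, and by (1) an update cannot increase the total weight. Averaging over parents preserves the bound of one. ∎

**Lemma 2.** *For each $t\in[0,1)$, the strata containing $t$ are covered by two paths $I_0,\dots,I_D$ in which each $I_{k+1}$ is a child of $I_k$ and contains $t$.*

*Proof.* Start both paths at $[0,1)$, and suppose they have been built up to level $k$. At level $k+1$, the point $t$ lies in exactly one stratum $J$ with even index and in at most one stratum $J'$ with odd index.

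Every stratum of level $k$ is a union of two even-index strata of level $k+1$. Hence $J$ is a child of the endpoints of both paths. If $J'$ exists, its parent contains $t$ and is therefore the endpoint of one of the paths. Extend that path by $J'$ and the other by $J$. If $J'$ does not exist, extend both by $J$. ∎

*Proof of Theorem 2.* We begin with the counts. Couple the procedures for all $\lambda$ through one full run. A patient drawn at level $k$ reaches exactly one stratum of that level, and is tested exactly when $t$ lies in it. That stratum has length $4\ell_k$, so

$$
\int_0^1N(\lambda)\,d\lambda=\sum_{k=0}^D4\ell_kn_k=16M(D+1).
$$

This proves (ii). Part (iii) follows from $\sum_kn_k\le32\cdot2^DM$.

For (i), fix $t$ and condition on Step 1. Let $Q$ maximize $G_t$ over $\mathcal Q'$. Write $u_I(x)$ for the probability that the trained strata send $x$ to $I$. For $I\ni t$, let $j(I)$ be the quarter of $I$ that contains $t$. Each patient is classified at exactly one stratum containing $t$, and therefore

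$$
G_t(Q)-G_t(\widehat Q_\lambda)=\sum_{I\ni t}A_I,\qquad
A_I=\int u_I(x)(y-t)\,g_{j(I)}\{Q,x,p_I(x)\}\,dP(x,y). \tag{5}
$$

Using Lemma 2, assign each stratum containing $t$ to exactly one path that passes through it. Fix one path $I_0,\dots,I_D$, and let $A$ be the sum of $A_I$ over the strata assigned to it. Put $j_k=j(I_k)$ if $I_k$ is assigned to this path, and $j_k=0$ otherwise.

For patient $i$ of level $k$, define

$$
b_{ki}=\mathbf 1\{i\text{ reaches }I_k\}\,g_{j_k}\{Q,X_i,p_{I_k,i}(X_i)\},
\qquad v_{ki}=(Y_i-\tau_{j_k})\,b_{ki}.
$$

Let $E_{ki}$ denote expectation given everything before this patient, and put

$$
\mu_{ki}=E_{ki}\{(Y_i-t)b_{ki}\},\qquad s_k=\ell_k/4 .
$$

Since $p_{I_k}$ is the average of the $p_{I_k,i}$ and $s_kn_k=M$,

$$
\sum_{k,i}s_k\mu_{ki}=MA. \tag{6}
$$

Now follow the weight of $Q$ along the path. At each level, averaging over parents reduces it by a factor of at most two. It is then divided by five, and the copy with index $j_k$ is multiplied by $\prod_i(1+s_kv_{ki})$. The outgoing weight is at least the weight of this copy. By Lemma 1 the final weight is at most one, so

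$$
\prod_{k,i}(1+s_kv_{ki})\le10^{D+1}|\mathcal Q'|. \tag{7}
$$

We next use the overlap of the strata. Let $k<D$. If $j_k\in\{1,2\}$, then $b_{ki}\le0$ and $\tau_{j_k}-t\ge\ell_k/2$. If $j_k\in\{3,4\}$, then $b_{ki}\ge0$ and $t-\tau_{j_k}\ge\ell_k/2$. If $j_k=0$, then $b_{ki}=0$. In all cases,

$$
(\tau_{j_k}-t)\,b_{ki}\le-\frac{\ell_k}2|b_{ki}|\le-\frac{\ell_k}2v_{ki}^2 .
$$

At level $D$, we have $(\tau_{j_D}-t)b_{Di}\le2\ell_D$ and $v_{Di}^2\le1$. Thus, at every level,

$$
\tilde\mu_{ki}:=\mu_{ki}-3\ell_D\mathbf 1\{k=D\}\le E_{ki}\big(v_{ki}-2s_kv_{ki}^2\big).
$$

The inequality $1/(1+z)\le1-z+2z^2$, valid for $|z|\le1/2$, gives

$$
E_{ki}\frac1{1+s_kv_{ki}}\le1-s_k\tilde\mu_{ki}\le\exp(-s_k\tilde\mu_{ki}).
$$

Hence the running product of $\exp(s_k\tilde\mu_{ki})/(1+s_kv_{ki})$ is a nonnegative supermartingale that starts at one. With (6) and (7), it follows that

$$
E\exp\{M(A-3\ell_D)\}\le10^{D+1}|\mathcal Q'| .
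$$

By Markov's inequality and the choices of $M$ and $D$, with probability at least $1-\delta/3$,

$$
A\le3\ell_D+\varepsilon/4\le3\varepsilon/8 .
$$

Apply this to both paths. Together with (4) and (5), it bounds the excess risk by $3\varepsilon/4+\varepsilon/4$, with probability at least $1-\delta$. ∎

### A3. Proof of Theorem 3

We draw $P$ at random by hiding small high-risk sets at order $\log(1/\varepsilon)$ different scales. The procedure must search at each scale, which gives one logarithm. The status is a fixed function of the covariates, so repeating a test at the same covariate value is useless. This gives the second logarithm. Deterministic labels were used in earlier lower bounds by Kääriäinen (2006) and Ben-David and Urner (2014).

**The distribution.** Let $b=256$, let $D$ be a large integer, and put

$$
m=b^D,\qquad W=m^9,\qquad k=\lfloor K/1360\rfloor .
$$

The covariate is uniform on the points $x=(g,z,w)$ with

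$$
g\in\{1,\dots,k\},\qquad z\in\{0,\dots,m-1\}^{13},\qquad w\in\{0,\dots,W-1\}.
$$

Each group $g$ has $m^{22}$ points. The baseline risk is $h(x)=\sum_{i=1}^{13}z_im^{-i}+m^{-13}/2$.

The scales are $r=b^{-j}$ for $j=D+1,\dots,2D$. For each scale, put

$$
T=\frac1{mr^2}\in(m,m^3],\qquad \rho=\frac TW\le m^{-6},\qquad\text{so that}\quad \rho r^2=m^{-10}.
$$

A *block* $B$ consists of a group and an interval $[s,s+r)\subseteq[1/4,3/4)$, where $r$ is a scale and $s$ is a multiple of $r$. Its *initial part* is $[s,s+r/b)$. Let $F_B$ be the set of points of that group whose baseline risk lies in the initial part. Put

$$
\phi_B(u)=4(b/r)^2(u-s)(s+r/b-u).
$$

Within the group, $\phi_B\{h(x)\}$ lies in $(0,1]$ on $F_B$ and is negative elsewhere.

Independently for each block, draw $a$ uniformly from $\{0,\dots,m^7-1\}^{13}$ and $a_0$ uniformly from $\{-W,\dots,2W-1\}$. Define

$$
S_B=\big\{x\in F_B:\ (w-\langle a,z\rangle-a_0)^2\le T^2\phi_B\{h(x)\}\big\}.
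$$

Declare each block *active* independently with probability $1/(bD)$. Let $\eta(x)$ be the maximum of $h(x)$ and the right endpoints $s+r$ of all active blocks with $x\in S_B$. Finally, draw independent statuses $Y(x)\sim\mathrm{Bernoulli}\{\eta(x)\}$. The distribution $P$ is the law of $(X,Y(X))$.

**The library.** There are $680$ monomials of degree at most three in the $14$ variables $(z/m,w/W)$. Multiplying each by the indicator of each group gives $680k$ functions $f_i$ with values in $[0,1]$. Take the scores to be the $f_i$ and the $1-f_i$, and set any remaining scores to zero. The score vector determines $x$.

An inequality $\sum_i\theta_if_i\ge0$ can be written as

$$
\sum_i\theta_i^+f_i+\sum_i\theta_i^-(1-f_i)\ge\sum_i\theta_i^- .
$$

After normalizing the coefficients, we see that $\mathcal Q_K$ contains every rule given by a separate cubic inequality in each group. Within a group it therefore contains $\{h\ge t\}$. For $t\ge s+r/b$, it also contains $\{h\ge t\}\cup S_B$, which is given by

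$$
(h-t)\big\{(w-\langle a,z\rangle-a_0)^2-T^2\phi_B(h)\big\}\ge0 .
$$

**Properties of the hidden sets.** Fix a block and drop its subscript. Let $T_z$ be the number of integers $u$ with $u^2\le T^2\phi(h)$. Then $T_z\le3T$, and $T_z\ge T$ when $h$ lies in the middle half of the initial part.

For every $a$, we have $\Pr(x\in S\mid a)=T_z/(3W)$. Also, $S$ contains at most $T_z$ points with a given $z$. Writing $\gamma_r=r\,E|S|/m^{22}$, we obtain

$$
\Pr(x\in S)\le\rho,\qquad |S|\le3E|S|,\qquad \frac{m^{-10}}{6b}\le\gamma_r\le\frac{m^{-10}}b. \tag{8}
$$

If $x$ and $x'$ both lie in $S$, then $|w-w'-\langle a,z-z'\rangle|\le2T$. When $z'=z$, this allows at most $5T$ points $x'$. When $z'\ne z$, it has probability at most $5T/m^7=5\rho m^2$. To see this, condition on all coordinates of $a$ except one at which $z$ and $z'$ differ. Thus, for each $x\in F$,

$$
\Pr(x\in S,\ x'\in S)\le5\rho^2m^2\quad\text{for all but at most }5T\text{ points }x'\in F. \tag{9}
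$$

Put $n=\lfloor m^{10}(\log m)/500\rfloor$. The next lemma says that finding $S$ takes order $n$ tests.

**Lemma 3.** *Let $\eta_0,\eta_1:F\to[1/4,3/4]$ satisfy $0\le\eta_1-\eta_0\le r$. Under $P_0$, the statuses in $F$ are independent with means $\eta_0$, and are independent of $S$. Under $P_1$, given $S$, they are independent with means $\eta_1$ on $S$ and $\eta_0$ elsewhere. Suppose a deterministic adaptive strategy tests $N$ distinct points of $F$ and returns $Q:F\to[0,1]$. If $m$ exceeds a universal constant, then for every fixed $H\subseteq F$,*

$$
E_1\sum_{x\in S}\{1-Q(x)\}+E_0\sum_{x\in F\setminus H}Q(x)\ \ge\ \Big(\frac12-\frac{6E_0N}n\Big)E|S|-E|S\cap H| .
$$

*Proof.* Let $x_1,x_2,\dots$ be the tested points. Let $L_i(S)$ be the likelihood ratio of $P_1$ to $P_0$ for the first $i$ results, given $S$. Its $i$th factor is $1+\mathbf 1\{x_i\in S\}\xi_i$, where $|\xi_i|\le4r$ and $\xi_i$ has conditional mean zero under $P_0$. Put $\Lambda=m^{1/4}$ and

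$$
\sigma=\min\big[N,\ n,\ \inf\{i:L_i(S)>\Lambda\}\big].
$$

Write $E_S$ for averaging over $S$ with the test results held fixed, and define

$$
Z_i=E_SL_{i\wedge\sigma},\qquad Z_i(x)=\rho^{-1}E_S\big(L_{i\wedge\sigma}\mathbf 1\{x\in S\}\big).
$$

These are $P_0$-martingales that start at or below one and never exceed $2\Lambda$. The increments of $Z_i$ are at most $4r\Lambda\rho$ in absolute value. Those of $Z_i(x)$ are at most $4r\Lambda\rho^{-1}E_S\mathbf 1\{x\in S,\ x_i\in S\}$.

These bounds are predictable. Since the $x_i$ are distinct, (9) shows that for each martingale their squares sum to at most

$$
16r^2\Lambda^2(5T+25n\rho^2m^4)\le100\,m^{-1/2}.
$$

Apply the maximal Azuma–Hoeffding inequality and a union bound. Except on an event of $P_0$-probability at most $(m^{22}+1)\exp(-\sqrt m/200)$, all these martingales stay below $2$.

It follows that few tests hit $S$, even under $P_1$. For large $m$,

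$$
E_1\sum_{i\le\sigma}\mathbf 1\{x_i\in S\}\le\rho\,E_0\sum_{i\le N\wedge n}Z_{i-1}(x_i)\le3n\rho .
$$

Each hit contributes a divergence of at most $6r^2$. Hence

$$
E_1\log L_\sigma\le18n\rho r^2\le0.036\log m .
$$

The negative part of $\log L_\sigma$ has $P_1$-expectation at most one, since $u\log(1/u)\le1$ on $(0,1]$. Markov's inequality therefore gives, as $m\to\infty$,

$$
P_1(L_\sigma>\Lambda)\le0.144+o(1).
$$

Also,

$$
P_1(L_\sigma\le\Lambda,\ N\ge n)\le E_0\big(Z_n\mathbf 1\{N\ge n\}\big)\le 2E_0N/n+o(1).
$$

Thus the event $\mathcal A=\{L_\sigma\le\Lambda,\ N<n\}$ satisfies $P_1(\mathcal A^c)\le1/6+2E_0N/n$ for large $m$.

On $\mathcal A$ we have $\sigma=N$, so the likelihood ratio of the whole run is at most $\Lambda$. Under $P_0$, the set $S$ is independent of $Q$. Since $\Lambda\rho\le1$,

$$
E_1\Big\{\mathbf 1_{\mathcal A}\sum_{x\in S\setminus H}Q(x)\Big\}\le\Lambda\rho\,E_0\sum_{x\in F\setminus H}Q(x)\le E_0\sum_{x\in F\setminus H}Q(x).
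$$

Using $|S|\le3E|S|$ on $\mathcal A^c$, we obtain

$$
E_1\sum_{x\in S}Q(x)\le E_0\sum_{x\in F\setminus H}Q(x)+E|S\cap H|+\Big(\frac12+\frac{6E_0N}n\Big)E|S| .
$$

Subtracting both sides from $E|S|$ proves the lemma. ∎

*Proof of Theorem 3.* Let $\mathbb E$ average over both the random distribution and the run. For a rule $Q$, define

$$
V_t(Q)=\frac1{km^{22}}\sum_x\Big[\{\eta(x)-t\}^+\{1-Q(x)\}+\{t-\eta(x)\}^+Q(x)\Big].
$$

Given the blocks' activity, the hidden sets and the record of the run, each untested status still has mean $\eta(x)$. Hence, for any $Q^\circ\in\mathcal Q_K$ determined by the active blocks and their hidden sets,

$$
\mathbb E\Delta_P(\lambda)\ge\mathbb EV_t(\widehat Q_\lambda)-\mathbb EV_t(Q^\circ)-\frac{\mathbb EN(\lambda)}{km^{22}}. \tag{10}
$$

*The benchmark.* Define $Q^\circ$ separately in each group. If exactly one active block $B$ contains $t$, and $t$ is outside its initial part, use $\{h\ge t\}\cup S_B$. That group then contributes nothing to $V_t(Q^\circ)$. Otherwise use $\{h\ge t\}$. The contribution is then at most the sum of $r|S_B|/(km^{22})$ over the active blocks of the group that contain $t$.

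Each block is active with probability $1/(bD)$. Independently of this, another block of its group containing $t$ is active with probability at most $1/b$. At each scale, the blocks cover measure $1/2$ and their initial parts cover measure $1/(2b)$. With $\bar\gamma=D^{-1}\sum_r\gamma_r$, it follows that

$$
\int_0^1\mathbb EV_t(Q^\circ)\,dt\le\frac{\bar\gamma}b\Big(\frac1{2b}+\frac1{2b}\Big)=\frac{\bar\gamma}{256\,b}. \tag{11}
$$

*The procedure.* Call a block *relevant* if $t\in[s+r/4,s+3r/4)$. The sets $F_B$ of the relevant blocks are disjoint, because a smaller block containing $t$ misses the initial part of a larger relevant block.

Fix a relevant block $B$. Condition on all other blocks, the statuses outside $F_B$, the sequence of covariates, and the random numbers of the procedure. This does not change the distribution of the activity of $B$ or of $S_B$. After repeated requests are discarded, the procedure is a deterministic strategy that tests $N_B$ distinct points of $F_B$.

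Let $\eta_0$ be the function $\eta$ computed with $B$ inactive, and put

$$
\eta_1=\max(\eta_0,s+r),\qquad H=\{x\in F_B:\eta_0(x)>s+r/b\}.
$$

Lemma 3 applies, with $P_0$ and $P_1$ corresponding to $B$ inactive and active. If $B$ is inactive, then $t-\eta\ge r/8$ on $F_B\setminus H$. If $B$ is active, then $\eta-t\ge r/8$ on $S_B$. Both cases have probability at least $1/(bD)$.

Now average over the conditioning. A point lies in $H$ only if some other block of its group containing $h(x)$ is active. This has probability at most $1/b$ and is independent of $S_B$, so $\mathbb E|S_B\cap H|\le E|S_B|/4$. Since $B$ is inactive with probability at least $1/2$, the average of $E_0N_B$ is at most $2\mathbb EN_B$. Therefore $F_B$ contributes at least

$$
\frac{\gamma_r}{8bDk}\Big(\frac14-\frac{12\,\mathbb EN_B}n\Big)
$$

to $\mathbb EV_t(\widehat Q_\lambda)$.

For each group and scale, the values of $t$ that have a relevant block form a set of measure $1/4$. The $N_B$ of the relevant blocks sum to at most $N(\lambda)$. Summing, integrating and using (8), we get

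$$
\int_0^1\mathbb EV_t(\widehat Q_\lambda)\,dt\ge\frac{\bar\gamma}{128\,b}-\frac{3m^{-10}}{2b^2}\cdot\frac{\overline N}{kDn}. \tag{12}
$$

*Conclusion.* Combining (8) and (10)–(12) with the accuracy of the procedure gives

$$
\varepsilon\ge\frac{m^{-10}}{b^2}\Big(\frac1{1536}-\frac{3\overline N}{2kDn}\Big)-\frac{\overline N}{km^{22}} .
$$

Suppose that $\overline N\le10^{-4}kDn$. The last term is then $O(m^{-12}\log^2m)$, so for large $D$ the right side exceeds $m^{-10}/(4000b^2)$.

Choose $D$ to be the largest integer for which $m^{-10}/(4000b^2)\ge\varepsilon$. For $\varepsilon\le\varepsilon_1$ this $D$ is large enough, and the supposition gives a contradiction. Hence $\overline N>10^{-4}kDn$. Up to universal constants, $k\asymp K$, $D\asymp\log(1/\varepsilon)$ and $n\asymp\varepsilon^{-1}\log(1/\varepsilon)$, which proves the theorem. ∎
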